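\documentclass[a4paper]{article}
\usepackage{times,cite}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\T{\mathcal{T}}
\def\im{\mathrm{i}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How to discretize the control with Lagrange elements of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a sign constraint on the control is imposed only at the nodes of a Lagrange element,
weak limits of discrete controls may violate it. We prove that, in \emph{every dimension} $d$ and for
\emph{every sufficiently large degree} $k$, this can be prevented by moving the nodes.
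The resulting continuous $P_k$ elements on simplices resemble Gauss--Lobatto elements:
all basis functions have positive integral, the Lebesgue constant grows at most polynomially in $k$,
and the nodal quadrature is exact up to degree $\gamma k$, where $\gamma>1$ depends on $d$.
Every $\gamma<3/2$ is possible on triangles, and every $\gamma<\sqrt{8/5}$ on tetrahedra.
With these elements, weak limits are feasible whenever $h/k\to0$.
The nodes are not explicit and need not be symmetric.
For $2\le k<d$, no choice of nodes guarantees feasible limits.
\end{abstract}

\section{Introduction}

Our subject is the finite element approximation of the control problem
\begin{equation}\label{P}
 \min_{u\in L^2(\Omega)} J(u) \quad \text{ subject to } u \ge0
\end{equation}
on a bounded polyhedral domain $\Omega\subset\R^d$.
The obvious method uses continuous Lagrange elements of degree $k$ on a simplicial mesh and imposes
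the constraint at the nodes. D.~Wachsmuth and G.~Wachsmuth \cite{WW} proved that weak limits under mesh
refinement are feasible if the basis functions have non-negative integrals over the cells,
and that discrete solutions can converge to a non-feasible control otherwise.
For equidistant nodes, they found negative integrals already for $k=4$ on triangles and for $k=2$ on tetrahedra.

For $d=1$, the remedy is to use Gauss--Lobatto nodes. They define a continuous element, have positive weights,
give stable interpolation, and integrate polynomials of degree well beyond $k$.
On triangles, their degree of exactness $2k-1$ cannot be reproduced \cite{Helenbrook,Xu}.
Single properties can be obtained on simplices. Fekete points \cite{TWV} have polynomially bounded Lebesgue constants,
but their definition does not control the sign of the weights; see \cite{Isaac} for other node families.
Tchakaloff's theorem \cite{Tchakaloff} gives positive weights, but not the distribution of nodes over the faces that
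continuity requires. Positive rules with $\dim P_k$ nodes and degree about $\sqrt3\,k$ were computed on the triangle
for $k\le14$ in \cite{TWB}, again without this requirement.
Mass lumping, for wave equations \cite{GMV} and for control problems \cite{RW}, therefore relies on
enriched elements, which were found one degree at a time.

We show that the four properties can be had simultaneously, in every dimension, for all large $k$, and without enrichment.
The degree of exactness is $\gamma k$ with a fixed $\gamma>1$. This is Theorem~\ref{thm:main}.
As a consequence, the nodal discretization of \eqref{P} with these elements converges under refinement of the mesh,
of the degree, or of both.

The proof first constructs a periodic rule for band-limited functions (Section~\ref{sec:periodic}).
Copies of it are then patched together on the simplex and corrected to an exact rule (Section~\ref{sec:rule}).
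The second step uses Beurling's method of weak limits \cite{Beurling} and Peetre's maximal function \cite{Peetre}.
Moving nodes to achieve exactness is familiar from spherical designs \cite{BRV}.
Local band-limited limits were recently used in the opposite direction, to bound the number of cubature nodes from below \cite{Huang}.

\section{Discretization}

Let $\hat T^j:=\{\lambda\in[0,1]^{j+1}:\sum_i\lambda_i=1\}$ and $\hat T:=\hat T^d$.
Integrals over these simplices are normalized by $\int 1=1$. We write $P_t$ for the polynomials of degree at most $t$.

A \emph{Lagrange element of degree $k$} is specified by sets $X^j$ in the relative interior of $\hat T^j$, $0\le j\le d$,
such that $X^j$ is unisolvent for $P_{k-j-1}$. In particular, $X^j=\emptyset$ for $j\ge k$.
Each $j$-dimensional face of $\hat T$ carries the image of $X^j$ under the affine map that preserves the order of the vertices.
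The resulting nodes $\hat x_i$ are unisolvent for $P_k$, on $\hat T$ and on each of its faces;
we recall the argument in the proof of Theorem~\ref{thm:main}.
Let $\hat\psi_i$ be the nodal basis. We are looking for elements with the following properties,
where $\gamma>1$ and $C_0$ do not depend on $k$:
\begin{enumerate}[label=\bf(A\arabic*),itemindent=*]
\item\label{A1} $\int_{\hat T}\hat\psi_i\ge k^{-C_0}$ for all $i$,
\item\label{A2} $\sum_i|\hat\psi_i|\le k^{C_0}$ on $\hat T$,
\item\label{A3} $\int_{\hat T}p=\sum_i p(\hat x_i)\int_{\hat T}\hat\psi_i$ for all $p\in P_{\gamma k}$.
\end{enumerate}

For $n\in\N$, let $\T_n$ be a conforming simplicial mesh of $\Omega$ with mesh size $h_n$, and take a Lagrange element
of degree $k_n$. We number the vertices of the mesh and map $\hat T$ to each cell in the order-preserving way.
Then adjacent cells have the same nodes on their common face.
We obtain a nodal basis $\{\phi_n^i\}$ of the usual space of continuous piecewise polynomials,
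and an interpolation operator $\mathcal I_n$. The discrete problem is
\begin{equation}\label{Ph}
 \min J(u_n)\quad\text{ subject to } u_n\in K_n:=\Bigl\{\sum\nolimits_i c_i\,\phi_n^i:\ c_i\ge0\Bigr\}.
\end{equation}

\section{Convergence in the mesh size and in the degree}

We first record what \ref{A1}--\ref{A3} imply for \eqref{Ph}. The meshes need not be shape regular.

\begin{theorem}\label{thm:conv}
Let the elements satisfy \ref{A1}--\ref{A3}, and let $s$ be an integer with $1\le s\le(\gamma-1)\,k_n$ for all $n$.
For every non-negative $v\in C^s(\R^d)$, there is $c_v$ such that
\begin{align}
 \int_\Omega u_n\,v&\ge-c_v\,(h_n/k_n)^s\,\norm{u_n}_{L^1(\Omega)}\qquad\forall u_n\in K_n,\label{dual}\\
 \norm{v-\mathcal I_nv}_{L^\infty(\Omega)}&\le c_v\,k_n^{C_0}\,(h_n/k_n)^s.\label{primal}
\end{align}
If $h_n/k_n\to0$, every weak limit of points $u_n\in K_n$ is feasible for \eqref{P}.
If, moreover, $J$ is continuous and weakly lower semicontinuous, then every weak limit of global solutions of \eqref{Ph}
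solves \eqref{P}.
\end{theorem}
\begin{proof}
By Jackson's theorem on $\hat T$, there is, for each cell $T$, a polynomial $p_T$ of degree at most $(\gamma-1)\,k_n$
with $|v-p_T|\le\varepsilon:=c\,(h_n/k_n)^s$ on $T$.
The polynomial $u_n\,(p_T+\varepsilon)$ is non-negative at the nodes. Its integral over $T$ is thus non-negative
by \ref{A1} and \ref{A3}, which gives \eqref{dual}. Jackson's theorem and \ref{A2} give \eqref{primal}.

Let $h_n/k_n\to0$ and $u_n\rightharpoonup u$. By \eqref{dual}, $\int_\Omega u\,v\ge0$ for all smooth $v\ge0$, so $u\ge0$.
Now let $u_n$ solve \eqref{Ph}, and let $v$ be the square of a polynomial.
We have $\mathcal I_nv=v$ if $k_n\ge\deg v$, and \eqref{primal} applies to the other $n$.
Hence $K_n\ni\mathcal I_nv\to v$ and $J(u)\le\liminf J(u_n)\le\lim J(\mathcal I_nv)=J(v)$.
Such $v$ are dense in the feasible set.
\end{proof}

\section{Periodic rules}\label{sec:periodic}

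We write $e_\xi(x):=e^{\im\xi\cdot x}$. Let $\mathcal B_b$ consist of the continuous functions $f$ on $\R^d$ with
$f(x)=O(|x|^{-d-1})$ whose Fourier transform $\hat f(\xi)=\int f\,e_{-\xi}$ vanishes for $|\xi|>b$.
Such an $f$ equals its convolution with a suitable Schwartz function, so its derivatives decay at the same rate.

A \emph{periodic rule with radii $a,b$} is a finite union $X\subset\R^d$ of cosets of a lattice $\Gamma$,
together with $\Gamma$-periodic weights $w(x)>0$, such that
\begin{enumerate}[label=\bf(B\arabic*),itemindent=*]
\item\label{B1} $\sum_{x\in X}w(x)f(x)=\int f$ for all $f\in\mathcal B_b$,
\item\label{B2} if $f\in\mathcal B_b$ and $f$, $\nabla f$ vanish on $X$, then $f=0$,
\item\label{B3} for each $x\in X$, there is a finite complex measure $\sigma_x$ on $\{|\xi|\le a\}$ with
$\int e_\xi(x'-x)\,d\sigma_x(\xi)=\delta_{xx'}$ for all $x'\in X$.
\end{enumerate}
We always take $\sigma_x$ periodic in $x$. The difficulty is to achieve $b>a$.
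For $d\le3$, a single lattice will do. In general, we solve a finite problem on the torus.
For $\Sigma\subset\Z^d$, let $E(\Sigma)$ be the complex span of $\{e_\xi:\xi\in\Sigma\}$.

\begin{lemma}\label{lem:torus}
Let $d\ge2$, $B':=\{\xi\in\Z^d:|\xi|\le r\}$ and $B:=\{\xi\in\Z^d:|\xi|\le r+2d\}$.
For large $r$, there is a finite set in $\R^d/2\pi\Z^d$ with positive weights such that
\begin{enumerate}[label=\rm(\roman*)]
\item the weighted sum of every $f\in E(B)$ equals its mean value,
\item no non-zero $f\in E(B)$ vanishes on the set together with its gradient,
\item $E(B')$ interpolates arbitrary data on the set.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta:=(\lceil 9r/5\rceil,1,0,\dots,0)$ and $V:=\{x:e_\zeta(x)=1\}$.
Since $\zeta$ is primitive, $V$ is a connected subtorus with character group $\Z^d/\Z\zeta$.
We set $D:=B\cap(B-\zeta)$ and $D':=B'\cap(B'-\zeta)$.
For large $r$, the triangle inequality and the parallelogram identity give
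\begin{equation}\label{lens}
 \{\xi\in\Z^d:|\xi+\zeta/2|\le r/11\}\subset D'\subset D\subset\{\xi:|\xi+\zeta/2|\le r/2\}.
\end{equation}
Moreover, $|\zeta|>r+2d$. Thus $\Z\zeta\cap B=\{0\}$, and each coset of $\Z\zeta$ meets $B$ in at most two points, which are adjacent.
Consequently, the mean value $L(f)$ of $f\in E(B)$ equals its mean over $V$, and
$f$ vanishes on $V$ if and only if $f\in(e_\zeta-1)\,E(D)$.

\emph{Step 1: a rule on $V$.}
Let $W$ be the space of real-valued functions in $E(B)|_V$.
A sufficiently fine grid $G\subset V$ integrates $W$ exactly with equal weights,
and the evaluations $\delta_x$, $x\in G$, span $W^*$. So $L$ is an interior point of the cone that they generate.
As $V$ is connected and the functions are analytic, there is $z\in V$ such that $\delta_z$ lies in none of the
finitely many proper subspaces spanned by some of these evaluations.
The line $t\mapsto L-t\,\delta_z$ meets each of these subspaces at most once.
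For a suitable small $t>0$, Carath\'eodory's theorem therefore writes $L-t\,\delta_z$ as a positive combination of evaluations
that form a basis of $W^*$. Adding $z$, we obtain a set $S\subset V$ and weights $w_x>0$ with (i).

If $f\in E(B)$ vanishes on $S$, it vanishes on $V$, so $f=(e_\zeta-1)\,g$ with $g\in E(D)$.
If also $\nabla f=0$ on $S$, then $g$ vanishes on $S$, hence on $V$.
The diameter of $D$ is less than $|\zeta|$, so $g=0$. Thus $S$ satisfies (ii).

\emph{Step 2: a partition of $S$.}
Fix a non-empty $A\subset S$ and set $\varrho(\Sigma):=\dim E(\Sigma)|_A$.
By Step~1, $|A|\le\varrho(B)+1$.
The function $\varrho$ is monotone, submodular, and invariant under integer translations.
The shell $B\setminus B'$ is covered by the $2d$ sets
$\Sigma=\{\xi\in B:\xi\cdot e\ge r/\sqrt d\}$, where $e$ is a signed coordinate vector.
For $\xi\in\Sigma$ and $6d^2\le t\le r/\sqrt d$, we have
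\[
 |\xi-te|^2\le r^2+6dr-tr/\sqrt d\le r^2 .
\]
Hence $\Sigma_i:=\bigcup_{p=1}^i(\Sigma-6d^2p\,e)$ lies in $B'$ for $i\le l:=\lfloor r/(6d^{5/2})\rfloor$.
The increments $\varrho(\Sigma_{i+1})-\varrho(\Sigma_i)=\varrho(\Sigma\cup\Sigma_i)-\varrho(\Sigma_i)$ are non-increasing in $i\ge0$.
Therefore
\[
 \varrho(B'\cup\Sigma)-\varrho(B')\le\varrho(\Sigma\cup\Sigma_l)-\varrho(\Sigma_l)\le\varrho(\Sigma_l)/l\le\varrho(B')/l .
\]
By \eqref{lens}, $B'$ is covered by $C$ integer translates of $D'$, where $C$ depends only on $d$.
Summing over the sets $\Sigma$, we get $\varrho(B)-\varrho(B')\le2dC\varrho(D')/l<\varrho(D')$, once $l>2dC$.
Thus
\[
 |A|\le\dim E(B')|_A+\dim E(D')|_A\qquad\forall A\subset S .
\]
The matroid partition theorem \cite{EF} states that a finite set is the disjoint union of an independent set of one matroid and
an independent set of another one if the size of each subset is at most the sum of its two ranks.
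So $S$ is the disjoint union of $S_1$ and $S_2$, where $E(B')$ interpolates arbitrary data on $S_1$ and $E(D')$ does so on $S_2$.

\emph{Step 3: moving the nodes off $V$.}
By (ii), the map that sends nodes and weights to the associated real functional on $E(B)$ is a submersion at our rule.
Hence the rules with (i) form a manifold near it, and they satisfy (ii) as well.

Let $g_0\in E(D)$ be such that $\nu:=1_{S_2}-g_0|_S$ is orthogonal to $E(D)|_S$ in $\ell^2(w)$.
Since $-D-\zeta=D$, the space $E(D)|_S$ is closed under conjugation, and $\nu$ is real.
We give $x\in S$ the velocity $\dot x:=\nu(x)\,\zeta/|\zeta|^2$. For $f=(e_\zeta-1)\,g$ with $g\in E(D)$, we find
\[
 \sum\nolimits_xw_x\nabla f(x)\cdot\dot x=\im\sum\nolimits_xw_x\,\nu(x)\,g(x)=0 .
\]
As a functional of $f\in E(B)$, the left-hand side is thus a real combination of evaluations on $S$.
It can be cancelled by a choice of velocities for the weights.
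So the manifold contains a smooth curve with nodes $x(\varepsilon)=x+\varepsilon\dot x+O(\varepsilon^2)$.

For $f\in E(B')$ and $g\in E(D')$, the function $f+(\im\varepsilon)^{-1}(e_\zeta-1)\,g$ belongs to $E(B')$.
As $\varepsilon\to0$, its values at the nodes $x(\varepsilon)$ converge to the values on $S$ of
\[
 f+\nu g=(f-e_\zeta\,g_0\,g)+1_{S_2}\,g .
\]
Here, $e_\zeta\,g_0\,g\in E(B')$ by \eqref{lens}. By Step~2, this linear map of $(f,g)$ is surjective.
Surjectivity is an open condition, so (iii) holds for small $\varepsilon\ne0$.
\end{proof}

\begin{theorem}\label{thm:periodic}
In every dimension, there is a periodic rule with $b>a$.
For $d=1,2,3$, the ratio $b/a$ can be taken arbitrarily close to $2$, $3/2$, $\sqrt{8/5}$, respectively.
\end{theorem}
\begin{proof}
Let $\Gamma^*:=\{\xi:e_\xi=1\text{ on }\Gamma\}$. For $f\in\mathcal B_b$ and $\theta\in\R^d$, Poisson's formula reads
\begin{equation}\label{poisson}
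 \operatorname{vol}(\R^d/\Gamma)\sum_{g\in\Gamma}(f e_{-\theta})(x+g)=\sum_{\xi\in\Gamma^*}\hat f(\theta+\xi)\,e_\xi(x).
\end{equation}
For $d\ge2$, let $\Gamma=2\pi\Z^d$, let $X$ be the lift of the set in Lemma~\ref{lem:torus}, and multiply the weights by $(2\pi)^d$.
We take $a=r+\sqrt d/2$ and $b=r+2d-\sqrt d/2>a$.
For $\theta\in[-\frac12,\frac12]^d$, the function \eqref{poisson} belongs to $E(B)$.
Hence (i) gives \ref{B1}, and (ii) gives \ref{B2}.
For \ref{B3}, multiply a cardinal function from (iii) by $\int_{[-1/2,1/2]^d}e_\theta(\cdot-x)\,d\theta$.

For $d\le3$, we use gradient sampling on a lattice $X=\Gamma$, in the spirit of \cite{PM}.
By \eqref{poisson}, \ref{B1} and \ref{B2} hold if the points of $\Gamma^*$ in each closed ball of radius $b$ are affinely independent.
The uniform measure on the Voronoi cell of $\Gamma^*$ gives \ref{B3}, with $a$ the covering radius.

For $\Gamma^*=\Z$, we get $a=1/2$ and any $b<1$.
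For the hexagonal lattice with minimal distance $1$, we get $a=1/\sqrt3$ and any $b<\sqrt3/2$,
because points with mutual distances below $\sqrt3$ are vertices of a unit triangle.
Finally, let $\Gamma^*=2\Z^3\cup(2\Z^3+(1,1,1))$, for which $a=\sqrt5/2$.
A subset of diameter less than $2\sqrt2$ has at most two points in each of the two cosets, and no three collinear points.
If it has four points, it is congruent to $\{(0,0,0),(2,0,0),(1,1,1),(1,1,-1)\}$, which is affinely independent.
So any $b<\sqrt2$ is admissible.
\end{proof}

We set $\gamma_2:=3/2$ and $\gamma_3:=\sqrt{8/5}$. For $d\ge4$, let $\gamma_d>1$ be the minimum of $\gamma_{d-1}$ and the ratio $b/a$
obtained in dimension $d$.

\section{A quadrature rule with stable interpolation}\label{sec:rule}

In this section, we construct a positive rule of degree $\gamma l$ in the interior of $\hat T$ whose nodes admit stable
interpolation by $P_l$. We fix $d\ge2$ and $\gamma\in(1,\gamma_d)$.
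After dilation, we have periodic rules in all dimensions $j\le d$ with common radii $a<1$ and $b>\gamma$.
We choose $\eta>0$ with
\begin{equation}\label{eta}
 (1+\eta)\,a\le1-2\eta,\qquad(1+\eta)(\gamma+\eta)\le b .
\end{equation}

Let $\Sp$ be the unit sphere in $\R^{d+1}$, let $\Sp_+$ be its non-negative part, and let $\Pi_t$ be the real polynomials
of degree at most $t$ on $\Sp$. The substitution $\lambda_i=z_i^2$ identifies $\hat T$ with $\Sp_+$, and $P_t$ with the
elements of $\Pi_{2t}$ that are even in each variable. We denote the integral over $\hat T$ by $L_0$.

For $x\in\R^d$ and $0\le i\le d$, let $\tilde\Phi_i(x)\in\R^{d+1}$ arise from $x$ by inserting the entry $1$ at position $i$,
and set $\Phi_i:=\tilde\Phi_i/|\tilde\Phi_i|$. These charts map lines into great circles.
The sets $\Phi_i([0,1]^d)$ cover $\Sp_+$ and have disjoint interiors. In each chart, $L_0$ has the density
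\[
 \rho(x)=2^d\,d!\;x_1\cdots x_d\,(1+|x|^2)^{-d-1}.
\]
We divide each of the $d+1$ copies of $[0,1]^d$ into finitely many closed cubes $Q$, and write $\Phi$ for the chart of $Q$.
The cubes are taken so small that each has a Euclidean norm $|\cdot|_Q$ with
\[
 (1+\eta)^{-1}|v|_Q\le|\Phi'(x)\,v|\le(1+\eta)\,|v|_Q\qquad\forall x\in Q,\ v\in\R^d .
\]
For each $A\subset\{1,\dots,d\}$, we fix a periodic rule $(X_{Q,A},w_{Q,A})$ with radii $a,b$ in the coordinate subspace
$(\R^A,|\cdot|_Q)$. Its weights are scaled such that \ref{B1} holds for the measure $dx_A$.
For $A=\emptyset$, this is one point with weight one.

The construction has two integer parameters $m\ge R\ge2$.
For $x\in Q$, let $r_j(x)$ be the distance from $x_j$ to the endpoints of the $j$-th side of $Q$. We set
\[
 \chi_j:=\min\{1,\,R^{-1}\lfloor m\,r_j/R\rfloor\},\qquad
 \chi_A:=\prod_{j\in A}\chi_j\prod_{j\notin A}(1-\chi_j),
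\]
so that $\sum_A\chi_A=1$. A \emph{node} is a triple $y=(Q,A,x)$ with
\[
 x\in\operatorname{int}Q,\qquad\chi_A(x)>0,\qquad m\,x_A\in X_{Q,A},\qquad R\,m\,x_j\in\Z\quad\forall j\notin A .
\]
We also write $y$ for its position $\Phi(x)$. Positions may coincide at this stage. The weight of $y$ is
\[
 w_y:=m^{-d}R^{|A|-d}\,w_{Q,A}(m\,x_A)\,\chi_A(x)\,\rho(x).
\]
Thus we use the $d$-dimensional periodic rule in the bulk of $Q$, and lower-dimensional rules on closely spaced layers
near its faces.

In the next three lemmas, constants are independent of $R$ and $m$. We use
\[
 s:=2d+2,\qquad\Delta(z,z'):=1+m\,|z-z'|,\qquad\omega(z):=m^{-d}\prod\nolimits_{i=0}^d(|z_i|+1/m).
\]
Then $\Delta(z,z'')\le\Delta(z,z')\,\Delta(z',z'')$ and $\omega(z')\le\Delta(z,z')^{d+1}\omega(z)$.
The nodes within distance $1/m$ of $z$ have total weight at most $C\omega(z)$. It follows that
\begin{equation}\label{tail}
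 \sum_{y:\,\Delta(y,z)\ge M}w_y\,\Delta(y,z)^{-s}\le C\,\omega(z)/M\qquad\forall M\ge1,
\end{equation}
and the same bound holds for the measure $L_0$.
A \emph{bump at $z$} is a polynomial $q\in\Pi_{(\gamma+\eta)m}$ with $|q|\le\Delta(z,\cdot)^{-s}$ on $\Sp$.
For a node $y=(Q,A,x)$, let
\[
 [q]_y:=|q(y)|+m^{-1}\sum\nolimits_{j\in A}|\partial_j(q\circ\Phi)(x)| .
\]

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=\rm(\alph*)]
\item Let $\varepsilon>0$. If $R$ is large, then $|\sum_yw_y\,q(y)-L_0(q)|\le\varepsilon\,\omega(z)$
for every $z\in\Sp$ and every bump $q$ at $z$.
\item Let $\kappa>0$. There is $c>0$ such that, if $R$ is large, $\sum_{y\ne y_0}w_y\,[q]_y\ge c\,\omega(z)$
for every node $y_0$, every $z\in\Sp_+$ and every bump $q$ at $z$ with $|q(z)|\ge\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each assertion, consider a sequence of counterexamples with $m\ge R\to\infty$; in (b), also $c\to0$.
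We suppress the index and pass to subsequences freely.
In (a), it suffices to show that each cube $Q$ contributes an error $o(\omega(z))$.
By \eqref{tail}, we may assume that $\Delta(z,\Phi(\bar x))$ is bounded for some points $\bar x\in Q$.
In (b), we choose $Q$ and $\bar x\in Q$ with $z=\Phi(\bar x)$.

On a great circle, $q$ is a trigonometric polynomial bounded by one.
By Bernstein's inequality and \eqref{eta}, the functions $v\mapsto q(\Phi(\bar x+v/m))$ converge in $C^\infty_{\rm loc}(\R^d)$ to a function $f$ with
\[
 |f(v)|\le C\,(1+|v|)^{-s},\qquad|\partial_u^{\,p}f(v)|\le(b\,|u|_Q)^p\qquad\forall u,v\in\R^d,\ p\in\N .
\]
Hence $f$ is analytic. Its restriction to any affine subspace has spectrum in the ball of radius $b$ with respect to $|\cdot|_Q$.
This remains true after multiplication by a polynomial.

The other data converge as well. The sets $m\,(Q-\bar x)$ tend to a product $Q_\infty$ of lines and half-lines.
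Since $m^d\omega(z)$ is comparable to $\prod_j(\bar x_j+1/m)$, the functions $\rho(\bar x+v/m)/(m^d\omega(z))$ tend to
a polynomial $\rho_\infty$ of degree at most $d$, which is positive in the interior of $Q_\infty$.
The sets $X_{Q,A}-m\,\bar x_A$ tend to a translate $X_A$ of $X_{Q,A}$, whose weights we call $w_A$.
Each $\chi_j$ varies by at most $1/R$ over a distance $R/m$.
So $\chi_A(\bar x+v/m)$ tends to a constant $c_A$, and $\sum_Ac_A=1$.
If $c_A>0$ and $j\in A$, then $m\,r_j(\bar x)\ge R$, so the $j$-th factor of $Q_\infty$ is the whole line.
Consequently, the measure that puts the mass $w_y/\omega(z)$ at $m\,(x-\bar x)$ for each node $y=(Q,A,x)$ converges vaguely to
\[
 \mu_A:=c_A\,\rho_\infty\,1_{Q_\infty}\Bigl(\sum\nolimits_{v\in X_A}w_A(v)\,\delta_v\Bigr)\otimes dv_{A^c}.
\]

(a) We apply \ref{B1} to $\rho_\infty f$ on each translate of $\R^A$.
This gives $\int f\,d\mu_A=c_A\int_{Q_\infty}\rho_\infty f$.
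In view of \eqref{tail}, the sum and the integral over $Q$, both divided by $\omega(z)$, have the same limit $\int_{Q_\infty}\rho_\infty f$.

(b) Choose $A$ with $c_A>0$. Then $f$ and $\partial_jf$, $j\in A$, vanish on the support of $\mu_A$,
except possibly at one point $v_0$, which accounts for $y_0$.
By \ref{B2}, $|v-v_0|^2f(v)$ vanishes on each translate of $\R^A$ that meets the interior of $Q_\infty$.
As $f$ is analytic, $f=0$. This contradicts $|f(0)|\ge\kappa$.
\end{proof}

Next, we let each node move in its directions $A$.
Let $t=(\tau_y,v_y)_y$ with $\tau_y\in\R$ and $v_y\in\R^A$, and let $|t|$ be the maximum norm. We define
\[
 y(t):=\Phi(x+v_y/m),\qquad\Psi(t)\,p:=\sum\nolimits_yw_y\,(1+\tau_y)\,p(y(t))\qquad\forall p\in P_{\gamma m/2}.
\]
We regard $p$ as an even function on $\Sp$ and set
\[
 p^*(z):=\max_{z'\in\Sp}|p(z')|\,\Delta(z,z')^{-s},\qquad\norm p:=m^d\int_\Sp p^*\,\omega\,dz .
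\]
Functionals, such as $\Psi(t)$ and $L_0$, are measured in the dual norm.

\begin{lemma}\label{lem:newton}
We have $\norm{\Psi(0)-L_0}\to0$ for $R\to\infty$, uniformly in $m\ge R$.
There are $\varepsilon_0,C_1>0$ such that the following holds for large $R$ and $|t|\le\varepsilon_0$.
\begin{enumerate}[label=\rm(\alph*)]
\item $\norm{\Psi'(t)}+\norm{\Psi''(t)}\le C_1$.
\item For each functional $L$ and each node $y_0$, the equation $\Psi'(t)\,u=L$ has a solution with $|u|\le C_1\norm L$
whose components at $y_0$ vanish.
\item If $\norm{L-\Psi(t)}\le\varepsilon_0/C_1$, then $L=\Psi(t')$ for some $t'$ with $|t'-t|\le C_1\norm{L-\Psi(t)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu:=\lfloor\eta m/s\rfloor$, and let $\theta$ be the angle between $z$ and $z'$. The function
\[
 \beta_z(z'):=\Bigl(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Bigr)^{2s}
\]
belongs to $\Pi_{\eta m}$. It satisfies $\beta_z(z)=1$ and $\beta_z+|\nabla\beta_z|/m\le C\Delta(z,\cdot)^{-2s}$.
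In particular, $\beta_z\ge1/2$ within distance $c/m$ of $z$, and $p\,\beta_z/(Cp^*(z))$ is a bump at $z$ for $p\ne0$.
By rotational invariance, $p=c_m\int_\Sp p\,\beta_z\,dz$ with $c_m\le Cm^d$.
So Lemma~\ref{lem:local}(a) gives the first claim.

We apply Bernstein's inequality to the numerator and the denominator of $p=(p\,\beta_y)/\beta_y$.
Within distance $c/m$ of $y$, the derivatives of $p$ of order $j\le2$ are then bounded by $Cm^jp^*(y)$.
Since $p^*(y)\le2^sp^*(z)$ for $|y-z|\le1/m$, we have $\sum_yw_y\,p^*(y)\le C\norm p$.
This proves (a) on a ball $|t|\le c$.

Let $z\in\Sp_+$. As $p$ is even, the maximum in $p^*(z)$ is attained at some $z'\in\Sp_+$.
The submultiplicativity of $\Delta$ gives $p^*(z')=|p(z')|$.
Lemma~\ref{lem:local}(b), applied to $p\,\beta_{z'}/(Cp^*(z'))$, yields
\[
 \omega(z')\,|p(z')|\le C\sum\nolimits_{y\ne y_0}w_y\,[p]_y\,\Delta(y,z')^{-2s}.
\]
With $\omega(y)\le\Delta(y,z')^s\omega(z')$, we obtain
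\[
 p^*(z)\le C\sum\nolimits_{y\ne y_0}w_y\,[p]_y\,\omega(y)^{-1}\Delta(y,z)^{-s}.
\]
Since $m^d\int_\Sp\omega(z)\,\Delta(y,z)^{-s}dz\le C\omega(y)$ and $p^*\omega$ is even, integration gives
\[
 \norm p\le C_2\sum\nolimits_{y\ne y_0}w_y\,[p]_y .
\]
The sum is the $\ell^1$-norm of $\Psi'(0)^*p$ without the components at $y_0$.
By duality, (b) holds at $t=0$ with the constant $C_2$.

Choose $\varepsilon_0\le c/2$ with $\norm{\Psi'(t)-\Psi'(0)}\le1/(2C_2)$ for $|t|\le2\varepsilon_0$, and take $C_1\ge2C_2$.
Then (b) and (c) follow by the iteration of Graves \cite{Graves}:
solve the equation with $\Psi'(0)$ for the current residual, and add the solution. Each step at least halves the residual.
\end{proof}

For interpolation, we group the nodes by layers. The \emph{flat} $F_y$ of $y=(Q,A,x)$ is the linear span of $\Phi(x+\R^A)$.
It contains $y(t)$ for all $t$. We add all images of nodes and flats under sign changes of the coordinates.
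Let $Y_F$ be the set of all nodes, including these images, whose flat is $F$.

\begin{lemma}\label{lem:flat}
There is $\varepsilon_1>0$ such that the following holds for large $R$, for $|t|\le\varepsilon_1$, and for every flat $F$.
Given numbers $(f_y)_{y\in Y_F}$, there is $p\in\Pi_{(1-\eta)m}$ with $p(y(t))=f_y$ for $y\in Y_F$ and $\norm p_\infty\le C\sum_y|f_y|$.
\end{lemma}
\begin{proof}
Let $y\in Y_F$. By symmetry, we may assume $y=(Q,A,x)$.
Since $r_j(x)\ge R/m$ for $j\in A$, the part of $F\cap\Sp$ within distance $cR/m$ of $y$ lies in $\Phi(\operatorname{int}Q)$.
The nodes of $Y_F$ in this part have the form $\Phi(x+v/m)$ with $v\in\R^A$ and $m\,x_A+v\in X_{Q,A}$.
In particular, the nodes of $Y_F$ have mutual distances at least $c/m$.

For $\xi\in\R^A$ with $|\xi|_Q\le a$, define $\xi'\in\Phi'(x)\,\R^A$ by $\xi'\cdot\Phi'(x)\,v=\langle\xi,v\rangle_Q$ for all $v\in\R^A$.
Then $\xi'\perp y$ and $|\xi'|\le1-2\eta$ by \eqref{eta}. The polynomial
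\[
 \varphi_\xi(z):=\bigl(z\cdot y+\im\,z\cdot\xi'/|\xi'|\bigr)^{\lfloor m|\xi'|\rfloor},\qquad\varphi_0:=1,
\]
is bounded by one on $\Sp$. For bounded $v\in\R^A$, it satisfies
$\varphi_\xi(\Phi(x+v/m))=e^{\im\langle\xi,v\rangle_Q}+O(1/m)$, uniformly in $\xi$ and $y$.
With the measure $\sigma$ that \ref{B3} provides for the point $m\,x_A$, we set
\[
 \ell_y:=\beta_y\operatorname{Re}\int\varphi_\xi\,d\sigma(\xi)\in\Pi_{(1-\eta)m}.
\]
Then $|\ell_y|\le C\Delta(y,\cdot)^{-2s}$.

Consider $\sum_{y'\in Y_F}|\ell_y(y'(t))-\delta_{yy'}|$ for $|t|\le1$.
For a sufficiently large constant $M$, the terms with $\Delta(y,y')>M$ add up to at most $1/4$.
The number of the other terms is bounded. For large $R$, each of them is $O(1/m+|t|)$ by \ref{B3} and Bernstein's inequality.
So the sum is at most $1/2$ if $R$ is large and $|t|$ is small.
The matrix $(\ell_y(y'(t)))$ is then invertible on $\ell^1(Y_F)$, and its inverse has norm at most $2$.
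\end{proof}

We call a set $Y\subset\hat T$, depending on $l$, \emph{stable for $P_l$} if, with $C$ independent of $l$,
all barycentric coordinates of its points are at least $l^{-C}$, and there are $\ell_y\in P_l$ with
$\ell_y(y')=\delta_{yy'}$ on $Y$ and $\norm{\ell_y}_\infty\le l^C$.

\begin{theorem}\label{thm:rule}
There is $C$ such that, for all large $l$, there is a quadrature rule on $\hat T$ that is exact on $P_{\gamma l}$,
has weights at least $l^{-C}$, and whose set of nodes is stable for $P_l$.
Moreover, let $L$ be a functional with $|L(p)-L_0(p)|\le\varepsilon\norm p_\infty$ on $P_{\gamma l}$, where $\varepsilon\le l^{-C}$.
Then the rule represents $L$ after its nodes and weights are changed by at most $l^C\varepsilon$.
\end{theorem}
\begin{proof}
Let $m:=2l$ and $\varepsilon_2:=\min\{\varepsilon_0,\varepsilon_1,1\}/4$.
By Lemma~\ref{lem:newton}, we can fix a large $R$ such that, for all $m\ge R$, there is $t_0$ with $\Psi(t_0)=L_0$ and $|t_0|\le\varepsilon_2$.
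From now on, constants may depend on $R$.
If $j\notin A$, the coordinate $x_j$ of a node lies in $(Rm)^{-1}\Z$ and satisfies $r_j(x)<R^2/m$.
Hence \emph{the number of flats is bounded independently of $m$}.

\emph{Step 1: separating nodes from other flats.}
Each flat is the common zero set of linear forms with integer coefficients of modulus at most $Rm$.
For each node $y=(Q,A,x)$ and each flat $F\not\supset F_y$, we choose one of the forms defining $F$ that does not vanish on $F_y$.
Let $g(t)$ be its value at $\tilde\Phi(x+v_y/m)$.
Then $g$ is affine, has a bounded gradient, and satisfies $\dist(y(t),F)\ge c\,|g(t)|/m$ for $|t|\le1$.
If $g$ is constant, it is a non-zero multiple of $1/(Rm)$.

Otherwise, some partial derivative of $g$ with respect to $v_y$ has modulus at least $1/m$.
By Lemma~\ref{lem:newton}(a,b), we can change the corresponding unit vector, in the components of the other nodes only,
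to obtain $u_g\in\ker\Psi'(t_0)$ with $|u_g|\le C$ and $|g'u_g|\ge1/m$.

Let $N=m^C$ bound the number of non-constant $g$, and set $\alpha:=m^{-2}N^{-3}$.
Take $u=\sum_g\theta_g\,u_g$ with independent, uniformly distributed $\theta_g\in[-\alpha,\alpha]$.
Each event $|g(t_0+u)|\le\alpha/(2mN)$ has probability at most $1/(2N)$. We fix $u$ such that none of them occurs.
We have $|u|\le CN\alpha$ and $\norm{\Psi(t_0+u)-L_0}\le CN^2\alpha^2=C\alpha/(m^2N)$.
Lemma~\ref{lem:newton}(c) restores exactness by a correction of the latter order, which is small compared with $\alpha/(2mN)$.
For large $m$, we arrive at $t$ with $|t|\le2\varepsilon_2$, $\Psi(t)=L_0$ and
\begin{equation}\label{sep}
 \dist(y(t),F)\ge m^{-C}\qquad\text{whenever }F\not\supset F_y .
\end{equation}
By symmetry, \eqref{sep} also holds for the reflected nodes.

\emph{Step 2: interpolation.}
We order the flats by increasing dimension. Let $\pi_F$ be the product of $\dist(\cdot,F')^2$ over all flats $F'$ preceding $F$.
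This is a polynomial of bounded degree, and it is bounded by one on $\Sp$.
It vanishes at the moved nodes of all preceding flats. By \eqref{sep}, it is at least $m^{-C}$ at the moved nodes of $Y_F$.

We interpolate given data one flat after the other, each time adding $\pi_F$ times a polynomial from Lemma~\ref{lem:flat}.
Each of the boundedly many steps costs a factor $m^C$ in the maximum norm. The degree is at most $(1-\eta)\,m+C\le m$.
We apply this to the data that equal one at a node and its reflections, and zero elsewhere.
Averaging over the sign changes gives $\ell_y\in P_l$ with $\norm{\ell_y}_\infty\le l^C$.

All chart coordinates of the moved nodes are at least $1/(Rm)$, and $\chi_A\ge R^{-d}$ at the nodes.
This gives the lower bounds on the barycentric coordinates and on the weights.
Finally, $\norm p\ge c\,m^{-2d-1}\norm p_\infty$, so the assertion on $L$ follows from Lemma~\ref{lem:newton}(c).
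\end{proof}

\section{Existence of the elements}

It remains to complete the nodes to a unisolvent set with the correct number of points on each face.
The second part of Theorem~\ref{thm:rule} lets us give the new nodes positive weights.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1<\gamma<\gamma_d$, where $\gamma_d>1$, $\gamma_2=3/2$ and $\gamma_3=\sqrt{8/5}$ are as in Section~\ref{sec:periodic}.
There are $C_0$ and $k_0$ such that, for every $k\ge k_0$, there is a Lagrange element of degree $k$ on the $d$-simplex
that satisfies \ref{A1}--\ref{A3}.
Its nodes on the edges are the Gauss--Lobatto points, and its restriction to every face satisfies \ref{A1}--\ref{A3} as well.
\end{theorem}
\begin{proof}
By induction on $j$, we construct sets $X^j$ that are unisolvent and stable for $P_{k-j-1}$.
At the same time, we construct a rule on all nodes of $\hat T^j$ that is exact on $P_{\gamma k}$ and has weights at least $k^{-C}$.

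The set $X^0$ is a point, and $X^1$ consists of the interior Gauss--Lobatto points.
The Gauss--Lobatto rule has degree $2k-1$ and weights at least $1/(k(k+1))$.
Its nodal basis is bounded by one \cite{Fejer}.
We use Markov's inequality $\norm{\nabla p}_\infty\le Ck^2\norm p_\infty$, which holds for $p\in P_k$ on a simplex.
It shows that the interior points have distance at least $ck^{-2}$ from the endpoints,
and that their basis functions, divided by $\lambda_0\lambda_1$, are $O(k^2)$. So $X^1$ is stable.

Let $j\ge2$ and $l:=k-j-1$. We apply Theorem~\ref{thm:rule} on $\hat T^j$ with some $\gamma'\in(\gamma,\gamma_d)$,
so that $\gamma'l\ge\gamma k$ for large $k$. Let $Y$ be its set of nodes, and let $U:=\{p\in P_l:p|_Y=0\}$.
On $T':=\{\lambda\in\hat T^j:\min_i\lambda_i\ge k^{-3}\}$, Markov's inequality gives $\norm p_\infty\le2\max_{T'}|p|$ for $p\in P_l$.
Choose $\dim U$ points in $T'$ that maximize the modulus of the Vandermonde determinant of $U$, and call this set $Z$.
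Its cardinal functions $\ell_z\in U$ are bounded by one on $T'$.
Together with $\ell_y-\sum_z\ell_y(z)\,\ell_z$, $y\in Y$, they show that $Y\cup Z$ is unisolvent and stable for $P_l$.

Let $Z'$ consist of $Z$ and of the nodes already placed on the boundary of $\hat T^j$. We set
\[
 L:=L_0-k^{-M}\sum\nolimits_{z\in Z'}\delta_z
\]
with a large constant $M$. By Theorem~\ref{thm:rule}, $L$ is represented on $P_{\gamma k}$ after the nodes $Y$ and their weights
are changed by at most $k^{C-M}$, where $C$ does not depend on $M$. Let $Y'$ be the new set.
If $M$ is large, each weight retains at least half of its value.
By Markov's inequality and a Neumann series, $X^j:=Y'\cup Z$ is still unisolvent and stable.
With the weight $k^{-M}$ at each point of $Z'$, we have the required rule. This completes the induction.

Finally, let $x$ be a node in the relative interior of a $j$-dimensional face $F$ of $\hat T$.
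We extend its cardinal function $\ell_x\in P_{k-j-1}$ to $\hat T$ by an affine retraction $\hat T\to F$.
Let $b_F$ be the product of the barycentric coordinates that belong to $F$.
Then $b_F\,\ell_x/b_F(x)\in P_k$ is bounded by $k^C$ and equals one at $x$.
It vanishes at all other nodes on faces of dimension at most $j$.
The matrix of nodal values of these functions is therefore $I+H$ with $H^{d+1}=0$, and the entries of its inverse are bounded by $k^C$.
The number of nodes is $\sum_j\binom{d+1}{j+1}\binom{k-1}{j}=\dim P_k$. This proves unisolvence and \ref{A2}.

A rule on these nodes that is exact on $P_k$ has the weights $\int_{\hat T}\hat\psi_i$. So \ref{A1} and \ref{A3} hold.
The same argument applies on each face.
\end{proof}

\section{A counterexample for low degrees and arbitrary nodes}

The threshold $k_0$ must grow with the dimension.

\begin{theorem}
Let $2\le k<d$, $k_n=k$ and $h_n\to0$. For every Lagrange element of degree $k$,
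there are $u_n\in K_n$ that converge weakly to a negative constant.
\end{theorem}
\begin{proof}
Let $S_j$ be the $j$-th elementary symmetric polynomial in the barycentric coordinates, and set $p:=S_{k-1}-k^2S_k$.
At a node, at most $k$ coordinates are non-zero. If there are fewer, then $S_k=0$.
If there are exactly $k$, then $S_{k-1}/S_k$ is the sum of their reciprocals, which is at least $k^2$.
Hence $p\ge0$ at all nodes. On the other hand, $\int_{\hat T}S_j=\binom{d+1}{j}\,d!/(d+j)!$ gives
\[
 \int_{\hat T}p=-\frac{(k-1)(d-k)}{d+k}\int_{\hat T}S_{k-1}<0 .
\]
Let $u_n$ be given by $p$ on each cell. As $p$ is symmetric, $u_n$ is continuous, and thus $u_n\in K_n$.
These functions are uniformly bounded and have the mean $\int_{\hat T}p$ on each cell. So they converge weakly to this constant.
\end{proof}

In particular, the failure of continuous $P_2$ elements on tetrahedra, observed in \cite{WW}, cannot be repaired by moving the nodes.

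We close with the limitations of Theorem~\ref{thm:main}.
The proof uses compactness and gives no explicit values of $k_0$ and $C_0$, so the degrees $d\le k<k_0$ are not covered.
The nodes on faces of dimension at least two need not be symmetric, which is why the vertices of the mesh are numbered.
Lastly, we do not claim that $\gamma_d$ is optimal. A count of parameters, as in \cite{TWB}, suggests the value $(d+1)^{1/d}$.

\end{document}
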